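\documentclass[journal,onecolumn,letterpaper,12pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newcommand{\E}{\mathbf{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\T}{\mathcal{T}}

\begin{document}
\title{\huge A Martingale-Free Analysis of Node-Based Verification-Based Algorithms in Compressed Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the concentration theorem of Eftekhari, Heidarzadeh, Banihashemi and Lambadaris for node-based verification-based (NB-VB) recovery algorithms. The theorem has two parts: after a fixed number of iterations, the fraction of unverified nonzero signal elements is exponentially concentrated around its mean, and the mean is within $O(1/n)$ of its cycle-free value. The standard proof uses a martingale for the first part and the exploration of a neighborhood for the second. We show that the exploration, repeated from linearly many random nodes, proves both parts. The only tail bound needed is Markov's inequality. The proof treats all the algorithms at once, applies to sensing graphs with or without parallel edges, and makes no assumption on false verification. As a complement, we compute the cycle-free value by a recursion on two real numbers.
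\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}
In compressed sensing, a sparse signal of dimension $n$ is to be recovered from $m<n$ linear measurements. When the sensing matrix is sparse, one can attempt the recovery in linear time with a \emph{verification-based} (VB) algorithm. Such an algorithm fixes the value of a signal element permanently as soon as the adjacent measurements pass a simple test. The idea comes from channel coding \cite{LM05}, and appears in compressed sensing in \cite{SBB06,XH07}.

Eftekhari, Heidarzadeh, Banihashemi and Lambadaris \cite{EHBL} analyzed the \emph{node-based} (NB) versions of these algorithms over random biregular graphs. Their analysis rests on a concentration theorem \cite[Theorem~2]{EHBL}, which says that a decoder on a random graph, with a random input, performs almost as it does on a tree. Their proof adapts that of Richardson and Urbanke \cite{RU01}. It exposes the edges, the weights and the signal elements to form a martingale, bounds the increments separately for each algorithm, and applies Azuma's inequality. A second argument, which shows that a typical neighborhood is a tree, then locates the mean.

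The goal of this work is to show that the second argument is enough. The $k$th moment of the fraction of unverified nonzero nodes is the probability that $k$ randomly chosen nodes are all nonzero and unverified. We explore the neighborhoods of these nodes in turn. Whatever has been seen before, the $j$th neighborhood is a tree made of new nodes, except with probability $O(j/n)$. The case $j=1$ locates the mean. Markov's inequality, with $k$ proportional to $\epsilon n$, gives the exponential bound on deviations of size $\epsilon$.

The remaining sections are arranged as follows. Section~\ref{sec:back} defines the ensembles and discusses earlier work. Section~\ref{sec:alg} recalls the algorithms. The concentration theorem and its entire proof are in Section~\ref{sec:conc}. Section~\ref{sec:rules} gives update rules for the cycle-free value. These are derived in the Appendix and are not used in the proof of the concentration theorem.

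%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Background}
\label{sec:back}
\subsection{Sensing Graphs, Weights and Inputs}
There are $n$ \emph{variable nodes} with $d_v$ sockets each, and $m=nd_v/d_c$ \emph{check nodes} with $d_c$ sockets each. A \emph{sensing graph} $G$ is a perfect matching between the variable sockets and the check sockets, and its $nd_v$ pairs are the edges. We draw $G$ uniformly from one of two ensembles:
\begin{itemize}
\item the \emph{pairing ensemble}, which contains all such matchings;
\item the \emph{simple ensemble}, assumed nonempty, which contains those without parallel edges.
\end{itemize}
Every simple biregular graph arises from $(d_v!)^n(d_c!)^m$ matchings, so the second choice gives the uniform simple biregular graph. We cover both because the ensemble of \cite{EHBL} is defined in terms of simple graphs, while the edge exchanges in the proof there take place in the pairing ensemble.

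Each edge $cv$ has a nonzero weight $w_{cv}$ with distribution $f$. Each variable node $v$ has a value $\sigma_v$, which is zero with probability $1-\alpha$ and is otherwise a nonzero number with distribution $g$. It also holds private random numbers for breaking ties. We call all these quantities \emph{labels}. Given $G$, they are independent. The measurement at a check node $c$ is $\sum_u w_{cu}\sigma_u$, where the sum runs over the edges at $c$.

\subsection{Previous Work on Concentration}
The proofs known to us of exponential concentration for iterative decoders on these ensembles use a martingale; see \cite{RU01,EHBL} and the monograph \cite{RS}. The most economical form of the method appears in the theory of random graphs \cite{W99,BR15}. Bollob\'as and Riordan \cite[Section~2]{BR15}, for example, treat an arbitrary local property with four ingredients: an exploration of one neighborhood, a bound on the effect of exchanging two edges, a bijection which turns this into a bound on martingale increments, and the Hoeffding--Azuma inequality. They also remark that exploring from two random vertices gives convergence in probability. Our proof follows up that remark and keeps only the first of the four ingredients.

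Bounding a tail through a high moment, interpreted by sampling random indices, is a known technique \cite{SSS95,JOR04,IK10}; see \cite{SSV26} for recent applications. The form we use is that of H\k{a}z{\l}a and Holenstein \cite[Theorems~2.1 and~3.2]{HH}, and the final calculation in Section~\ref{sec:conc} is essentially theirs. The count in Lemma~\ref{lem:edge} is an elementary switching in the manner of McKay \cite{M81}. Our contribution is the observation that the usual exploration already supplies the moment bound that this technique requires. No result from these papers is assumed below.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{VB Algorithms, Verification Rules and Locality}
\label{sec:alg}
We use the message-passing description in \cite[Section~IV]{EHBL}. At first, all variable nodes are unverified. In one \emph{round}, each check node $c$ reports a pair $(d,\xi)$ to each neighbor $v$. Here $d$ is the number of edges from $c$ to unverified nodes. The number $\xi$ is obtained by subtracting from the measurement the weighted values assigned to the verified neighbors, and dividing by $w_{cv}$. Each unverified node then applies some of the following rules to its reports, resolving conflicts at random.
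\begin{itemize}
\item Zero Check Node (ZCN): if a report has $\xi=0$, the node is verified with value $0$.
\item Degree One Check Node (D1CN): if a report has $d=1$, the node is verified with its $\xi$.
\item Equal Check Nodes (ECN): if $h$ reports have the same $\xi$, the node is verified with this $\xi$.
\end{itemize}

In the LM, SBB and XH algorithms, iteration $0$ is a ZCN round and every later iteration has two rounds. The first round uses D1CN for LM, both D1CN and ECN with $h=2$ for SBB, and ECN with $h=\lceil d_v/2\rceil$ for XH. The second round uses ZCN. The Genie algorithm verifies all zero-valued nodes in iteration $0$, and performs one D1CN round in every later iteration.

Fix $\ell$. Let $X_v=1$ if $v$ is nonzero and unverified at the start of iteration $\ell$, and let $X_v=0$ otherwise. Let $\N_v$ consist of the nodes and edges on paths of length at most $4\ell$ from $v$. The concentration theorem needs only one property of the algorithms.

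\begin{fact}
\label{fact:local}
$X_v$ is determined by the rooted graph $\N_v$ and its labels.
\end{fact}

Indeed, the reports received by a variable node depend only on the edges, labels and current states within distance $2$ of it, and at most $2\ell$ rounds precede iteration $\ell$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Asymptotic Analysis}
\subsection{Concentration Around the Cycle-Free Case}
\label{sec:conc}
Let $\beta^{(\ell)}=\frac1n\sum_v X_v$. Let $\alpha^{(\ell)}$ be the cycle-free value, i.e., the probability over the labels that $X_v=1$ when $\N_v$ is a tree.\footnote{In \cite{EHBL} the tree has depth ``at least $2\ell$''; we take $4\ell$ to allow for two rounds per iteration. Theorem~\ref{thm:main} also holds if $\alpha^{(\ell)}$ is defined by conditioning the random graph to be a tree only to depth $2\ell$ around $v$. By the proof of Lemma~\ref{lem:explore}, that event has probability at least $1-\gamma/n$, so the conditioning changes $\E[X_v]$ by at most $\gamma/n$.} Write $B$ for the number of nodes of this tree, and put $D=d_vd_c$. In any sensing graph, $\N_v$ is an image of the tree, so it has at most $B$ nodes and at most $B-1$ edges.

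The following is \cite[Theorem~2]{EHBL}, with explicit constants that depend only on $d_v$, $d_c$ and $\ell$.

\begin{theorem}
\label{thm:main}
Let $\gamma=6DB^2$ and $\mu=48\gamma$. For each of the four algorithms, either ensemble, all $f$, $g$, $\alpha$, and every $\epsilon>0$, we have (i) for every $n$,
\begin{equation}
\label{eq:conc}
\Pr\left[\left|\beta^{(\ell)}-\E[\beta^{(\ell)}]\right|>\epsilon/2\right]\le 2e^{-\epsilon^2n/\mu},
\end{equation}
and (ii) for $n>2\gamma/\epsilon$,
\begin{equation}
\label{eq:mean}
\left|\E[\beta^{(\ell)}]-\alpha^{(\ell)}\right|<\epsilon/2 .
\end{equation}
\end{theorem}

The proof uses two lemmas. The first is obvious for the pairing ensemble, where the partner of a free socket is uniform among the free sockets on the other side. The count below covers the simple ensemble as well.

\begin{lemma}
\label{lem:edge}
Let $H$ be a set of socket pairs with $\Pr[H\subseteq G]>0$ and $|H|+2D\le n/2$. Then $\Pr[st\in G\mid H\subseteq G]\le 2/n$ for every socket pair $st\notin H$.
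\end{lemma}

\begin{IEEEproof}
Let $s$ belong to the variable node $v$ and $t$ to the check node $c$. Given $G\supseteq H\cup\{st\}$, choose an edge $s't'\in G\setminus H$ whose variable node is not adjacent to $c$ and whose check node is not adjacent to $v$. There are at least $nd_v-|H|-2D\ge n/2$ choices. Replacing $st,s't'$ by $st',s't$ creates no parallel edge, so it gives a member of the ensemble that contains $H$. This member determines both $G$ and the choice, because $t'$ and $s'$ are the new partners of $s$ and $t$. Hence at least $n/2$ times as many members contain $H$ as contain $H\cup\{st\}$.
\end{IEEEproof}

\begin{lemma}
\label{lem:explore}
Let $v_1,v_2,\ldots$ be uniformly random variable nodes, independent of each other, of $G$ and of the labels. For every $j\ge1$,
\[
\left|\Pr\left[X_{v_j}=1\mid X_{v_1},\ldots,X_{v_{j-1}}\right]-\alpha^{(\ell)}\right|\le \gamma j/n .
\]
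\end{lemma}

\begin{IEEEproof}
We may assume $n>\gamma j$. Condition on $v_1,\ldots,v_{j-1}$ and on their neighborhoods with labels. By Fact~\ref{fact:local}, this determines $X_{v_1},\ldots,X_{v_{j-1}}$. Now reveal $v_j$, and then the unknown edges of $\N_{v_j}$ in breadth-first order, asking for the partner of one socket at a time. This takes at most $B$ steps. Call a step a \emph{collision} if the node it reveals has been seen before, either in an earlier neighborhood or in this one.

At every step, at most $jB$ nodes and $jB$ edges have been seen, and all that is known about $G$ is that it contains these edges. So the choice of $v_j$ is a collision with probability at most $jB/n$. The nodes already seen have at most $jBD$ sockets, and $jB+2D\le\gamma j/2<n/2$. By Lemma~\ref{lem:edge}, each further step is therefore a collision with probability at most $2jBD/n$. In total, a collision occurs with probability at most $2jB^2D/n\le\gamma j/n$.

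If there is no collision, then $\N_{v_j}$ is a tree, none of whose labels has been revealed. In that case $X_{v_j}=1$ with conditional probability exactly $\alpha^{(\ell)}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
Lemma~\ref{lem:explore} with $j=1$ says that $|\E[\beta^{(\ell)}]-\alpha^{(\ell)}|\le\gamma/n$, which gives \eqref{eq:mean}.

For \eqref{eq:conc}, take either $Y_v=X_v$ for all $v$, or $Y_v=1-X_v$ for all $v$. Put $Y=\frac1n\sum_vY_v$ and $y=\E[Y]$. By Lemma~\ref{lem:explore} and the bound just obtained, the probability that $Y_{v_j}=1$, given $Y_{v_1},\ldots,Y_{v_{j-1}}$, is at most $y+\gamma(j+1)/n$. Hence, for every $k\ge1$,
\[
\E[Y^k]=\Pr\left[Y_{v_1}=\cdots=Y_{v_k}=1\right]\le\left(y+\frac{3\gamma(k-1)}{n}\right)^k .
\]
(For $k=1$ this is an equality, and for $k\ge2$ we used $k+1\le3(k-1)$.) Set $\delta=\epsilon/2$ and $k=\lceil\delta n/(6\gamma)\rceil$. By Markov's inequality,
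\begin{equation}
\label{eq:tail}
\Pr[Y>y+\delta]\le\left(\frac{y+\delta/2}{y+\delta}\right)^k
\le\exp\left(-\frac{k\delta}{2(y+\delta)}\right)
\le\exp\left(-\frac{\delta^2n}{12\gamma(y+\delta)}\right).
\end{equation}
If $y+\delta\ge1$, the left side is zero. Otherwise the right side is at most $e^{-\epsilon^2n/(48\gamma)}$. Adding the bounds for the two choices of $Y$ gives \eqref{eq:conc}.
\end{IEEEproof}

The proof applies to every decoder that satisfies Fact~\ref{fact:local} for some fixed depth, whether or not the values it assigns are correct. The constants are not optimized, and for the Genie our $\mu$ is larger than the one given in \cite{EHBL}. On the other hand, \eqref{eq:tail} has an extra factor $1/(y+\delta)$ in the exponent, which helps when few nodes remain unverified.

\subsection{Update Rules for the Cycle-Free Case}
\label{sec:rules}
To apply Theorem~\ref{thm:main}, one needs the value of $\alpha^{(\ell)}$. The analysis in \cite{EHBL} tracks $O(d_v+d_c^2)$ probabilities, and that of Zhang and Pfister \cite{ZP} uses a system of differential equations. In fact, two numbers $x_\ell$ and $z_\ell$ suffice. To state a single recursion for all four algorithms, we extend the definition of $h$ by setting $h=1$ for the Genie and $h=d_v+1$ for LM.

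\begin{theorem}
\label{thm:rules}
Suppose that $f$ or $g$ is continuous and that $d_v,d_c\ge2$, with $d_v\ge3$ for XH. Start from
\[
\alpha^{(1)}=x_1=\alpha,\qquad z_1=(1-\alpha)\left(1-(1-\alpha)^{d_c-1}\right)^{d_v-1}.
\]
Then $\alpha^{(\ell+1)}$ is obtained for $\ell=1,2,\ldots$ by the following steps.
\begin{enumerate}
\item Put $a_\ell=(1-x_\ell)^{d_c-1}$. Put $b_\ell=(1-x_\ell-z_\ell)^{d_c-1}$ for LM and SBB, and $b_\ell=0$ for the Genie and XH. Let
\[
P_\ell(d,i)=\binom di(a_\ell-b_\ell)^i(1-a_\ell)^{d-i},\qquad 0\le i\le d,
\]
and let $P_\ell(d,i)=0$ for $i>d$.
\item For the nonzero nodes,
\begin{equation}
\label{eq:x}
\alpha^{(\ell+1)}=\alpha\sum_{i=0}^{h-1}P_\ell(d_v,i),\qquad
x_{\ell+1}=\alpha\sum_{i=0}^{h-1}P_\ell(d_v-1,i).
\end{equation}
\item For the zero-valued nodes, $z_{\ell+1}=(1-\alpha)(1-q_\ell)^{d_v-1}$, where
\begin{equation}
\label{eq:q}
q_\ell=(1-x_{\ell+1})^{d_c-1}+(d_c-1)\,\alpha P_\ell(d_v-1,h-1)\,(1-x_\ell)^{d_c-2}.
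\end{equation}
\end{enumerate}
\end{theorem}

For the Genie this is the familiar recursion for the erasure channel \cite{RU01}. For LM it has the form of the message-based recursion of \cite{LM05}, in line with the equivalence in \cite[Theorem~3.1]{ZP}. For SBB, the second term of \eqref{eq:q} accounts for the non-extrinsic nature of the algorithm: a check node may help to verify its last nonzero neighbor, and then use the result to verify its other neighbors. We derive Theorem~\ref{thm:rules} directly from the verification rules, and do not compare it term by term with the formulas of \cite{EHBL}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\appendices
\section{Derivation of the Update Rules}
We prove Theorem~\ref{thm:rules} by a tree recursion in the spirit of \cite{LMS98}. By Fact~\ref{fact:local}, we may run the decoder on the infinite biregular tree.

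\subsection{Absence of False Verification}
Condition on the set of nonzero nodes. The following statements hold almost surely.
\begin{itemize}
\item If $S$ is a nonempty set of nonzero neighbors of $c$, then $\sum_{u\in S}w_{cu}\sigma_u\ne0$.
\item Let $c\ne c'$ be adjacent to $v$. Let $S$ and $S'$ be sets of nonzero neighbors of $c$ and $c'$, respectively, which exclude $v$ and are not both empty. Then $\sum_{u\in S}w_{cu}\sigma_u/w_{cv}\ne\sum_{u\in S'}w_{c'u}\sigma_u/w_{c'v}$.
\end{itemize}
Indeed, on a tree each of these countably many relations contains a product of a weight and a value that has no atoms and is independent of everything else in the relation.

Call $c$ \emph{clean for} its neighbor $v$ if all its other nonzero neighbors are verified. As long as the assigned values are correct, an unverified node $v$ receives $\xi=\sigma_v+\sum_{u\in S}w_{cu}\sigma_u/w_{cv}$ from $c$, where $S$ is the set of the other unverified nonzero neighbors of $c$. So $\xi=0$ exactly when $\sigma_v=0$ and $c$ is clean for $v$, and two reports agree exactly when both checks are clean for $v$. By induction, every verification uses a clean check and is correct. A ZCN round verifies only zero-valued nodes, so it creates no new clean checks. Consequently, the round after it verifies only nonzero nodes.

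Let $\K^{(i)}$ and $\Delta^{(i)}$ be the sets of unverified nonzero and zero-valued nodes at \emph{time} $i$, meaning the start of iteration $i$. For LM and SBB, call $c$ \emph{solved for} $v$ if all its other neighbors are verified. For the Genie and XH, call no check solved. A solved check is clean, and both properties persist in time. Thus $\K^{(1)}$ is the set of all nonzero nodes, and for $i\ge1$:
\begin{itemize}
\item[(A)] a nonzero node is outside $\K^{(i+1)}$ if and only if, at time $i$, it has a solved check or at least $h$ clean checks;
\item[(B)] a zero-valued node is outside $\Delta^{(i)}$ if and only if it has a clean check at time $i$.
\end{itemize}
For the Genie, (A) does not involve the zero-valued nodes, so we may let them follow (B) as well.

Rules (A) and (B) define a process on any tree. Let $\T_d$ be the tree whose root is a variable node of degree $d$ and whose other nodes have their full degrees. We \emph{define} $x_i$ and $z_i$ as the probabilities that the root of $\T_{d_v-1}$ lies in $\K^{(i)}$ and in $\Delta^{(i)}$, respectively. The stated values of $x_1$ and $z_1$ follow at once.

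\subsection{Nonzero Root}
On $\T_d$, consider the \emph{held} process, in which the root is never verified. It agrees with the true process until the round in which the root first qualifies for verification. Since the conditions in (A) and (B) persist, we may test them at the root in the held process. There, given whether the root is zero, the $d$ branches evolve independently.

Let $c$ be a check of the root. Each of its $d_c-1$ children is the root of a copy of $\T_{d_v-1}$. Call the process on such a copy, run in isolation, \emph{free}. The free processes are independent.

If the root is nonzero and held, then $c$ is never clean for a child, so all the children follow their free processes. At time $\ell$, therefore, $c$ is clean for the root with probability $a_\ell$ and solved for it with probability $b_\ell$. It follows that, for $i<h$,
\begin{equation}
\label{eq:P}
\Pr\left[\text{the root of $\T_d$ is in $\K^{(\ell+1)}$ and has exactly $i$ clean checks at time $\ell$}\right]=\alpha P_\ell(d,i).
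\end{equation}
Summing over $i<h$, with $d=d_v$ and $d=d_v-1$, gives \eqref{eq:x}.

\subsection{Zero-Valued Root}
Now let the root be zero-valued and held, so that $c$ is never solved for a child. Let $E_i$ be the event that one of the following holds in the free processes:
\begin{itemize}
\item[(a)] no child of $c$ is in $\K^{(i+1)}$;
\item[(b)] exactly one child is in $\K^{(i)}$, and this child is in $\K^{(i+1)}$ and has exactly $h-1$ clean checks at time $i$.
\end{itemize}
The two cases are disjoint, so \eqref{eq:P} gives $\Pr[E_\ell]=q_\ell$. Also $E_i\subseteq E_{i+1}$, because the child in (b) either is verified in the next iteration or still has $h-1$ clean checks.

We claim that, in the held process, $c$ is clean for the root at time $\ell+1$ if and only if $E_\ell$ occurs. If all the children are zero-valued, both statements are true. Otherwise, consider a time $i$ at which all the subtrees agree with their free processes and some child is in $\K^{(i)}$. This is so for $i=1$. In the first round of iteration $i$, the check $c$ is clean for a child in $\K^{(i)}$ only if there is no other such child, and this changes the outcome exactly in case (b). So if $E_i$ occurs, all the nonzero children are verified by time $i+1$, and $c$ is clean for the root from then on. If $E_i$ fails, the first round is the same as in the free processes and leaves a child in $\K^{(i+1)}$. Then $c$ is clean neither for the root nor for any zero-valued child, and the same situation holds at time $i+1$. Since the events $E_i$ increase, the claim follows by induction.

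By (B) and the independence of the branches, $z_{\ell+1}=(1-\alpha)(1-q_\ell)^{d_v-1}$. This completes the proof of Theorem~\ref{thm:rules}.\hfill$\blacksquare$

\end{document}
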